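# Perturb and Re-solve: Size-Independent Guarantees for Data-driven Explainability in Mathematical Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-driven explainable optimization, a solution is judged by its cost and by its resemblance to solutions used in the past. The resulting problem is NP-hard and not approximable in the worst case, and its small price has so far been an experimental observation. We address both points for every problem with a linear objective and random costs.

Our main result is an approximation scheme. Perturb the current instance slightly and solve it again, $K^{C(\varepsilon)}$ times. For every explainability measure, the resulting pool is within $\varepsilon$, on a natural cost scale, of the best decision policy whose outputs have relative entropy at most $\ln K$ with respect to the historic solutions. The number of solver calls does not depend on the problem size. Costs may be Gaussian with any covariance, or independent and bounded with any distribution.

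For Gaussian costs we also bound the price of explainability by the fluctuation of the nominal optimal value. A solution with exactly the features of a precedent is found with $O(K/\varepsilon)$ solver calls, where $K$ is the number of feature patterns. The price bound is attained up to a constant on shortest path instances.

## 1 Introduction

### 1.1 Motivation

A planner who has to defend a decision often points to a precedent. Aigner et al. (2024) turned this practice into an optimization model. They add a second objective, which measures the distance between the features of a solution and those of historic solutions of similar instances.

Their analysis leaves two questions. The first is algorithmic. The model is NP-hard and not approximable already for one precedent and one linear feature, and also for directed shortest paths with one important edge. Their tractable cases rely on the Hamming distance or on convexity. Features, however, are chosen because people understand them, and they need not suit any algorithm. Can a solver for the nominal problem deliver good explanations for arbitrary features?

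The second question concerns the price. On a Chicago road network, full explainability increased the objective by less than 3%. The authors expect similar trade-offs for other problems. Is there a general reason for this, and which quantity controls the price?

Both questions concern typical instances, so we study them with random costs. The feasible set and the features remain arbitrary.

### 1.2 Our Contributions

Section 2 reviews related work and Section 3 introduces the model. Section 4 contains the two main results.

The first is an approximation scheme (Theorem 4 and Corollary 5). It uses the nominal solver and the explainability measure only as black boxes. It competes with every policy whose solutions are not much rarer than the historic ones, including policies with unlimited computing power. One pool of solutions serves all explainability measures and all trade-off weights. Its size depends neither on the number of variables nor on the number of random parameters.

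The second result bounds the price for Gaussian costs (Theorem 7 and Corollary 8). Matching features of entropy $H$ costs at most the amount by which the mean optimal value can drop under a change of distribution of relative entropy $4H$. If the optimal value has exponential tails at scale $s$, the price is $O((1+H)s)$, whatever the features are. Theorem 9 shows that the bound is tight.

Section 5 applies both results to shortest paths in general directed graphs. Section 6 states the limitations and some open questions.

## 2 Related Literature

**Explainability in Optimization.** Aigner et al. (2025) show that selecting instance features for the model is NP-complete and give heuristics for it. Other approaches use counterfactuals (Forel et al., 2023) or interpretable rules (Goerigk and Hartisch, 2023). Prices of explainability have been analyzed for clustering (Gupta et al., 2023). We know of no such bound for explanations by precedent.

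**Random Costs and Solution Pools.** With one smoothed linear objective and one arbitrary objective, the Pareto set has polynomial expected size (Beier et al., 2007). This does not give a way to find its members with a nominal solver. Solving with randomized objectives is an established heuristic for producing alternatives (Chang et al., 1982) and samples (Papandreou and Yuille, 2011). We prove an optimality guarantee for such a procedure.

**Algorithmic Transport.** The closest earlier results concern computational concentration of measure (Etesami et al., 2020; Beigi et al., 2025). Beigi et al. move a Gaussian point in $\mathbb R^d$ into a set of measure $p$, over a distance $O(\sqrt{\ln(1/p)})$, with $\mathrm{poly}(d/p)$ queries. In our setting this gives an extra cost of $O(\sigma\sqrt{\ln(1/p)})$, where $\sigma$ is the largest standard deviation of the cost of a solution.

We go beyond this in three ways. Our call counts do not depend on $d$. Theorem 4 competes with the best policy for the problem at hand. Theorem 7 replaces $\sigma$ by the fluctuation of the optimum, which can be of smaller order. Small fluctuations are also known to be linked to the existence of many near-optimal solutions (Chatterjee, 2014).

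**Tools.** Lemma 2 is the known entropic form of reverse hypercontractivity (see Liu et al., 2018). Lemma 3 adapts the area argument of Zadik (2026). The rejection step in Theorem 4 is standard (cf. Harsha et al., 2010). Lemma 6 samples the conditioned Brownian motion of Föllmer (1985); see also Lehec (2013). Rescaling the drift of such a process has been used for other purposes by Eldan and Lee (2018) and Chen (2023).

## 3 A Stochastic Model for Explainable Solutions

### 3.1 Precedents: Motivation and Discussion

If the explainability measure is a black box, it may reward a hidden random $1/K$ share of the solutions. Finding one of them takes $\Omega(K)$ evaluations. A size-independent guarantee must therefore limit how rare the solutions of the benchmark may be. We measure rarity against the distribution of historic solutions, which fits the idea of explaining by precedent.

### 3.2 The Framework

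Let $\mathcal X\subseteq\mathbb R^n$ be compact. An instance is a vector $z\in\mathbb R^d$ with costs $c(z)=\bar c+Lz$, and the nominal problem is

$$\mathrm{OPT}(z)=\min_{x\in\mathcal X}\ c(z)\cdot x. \tag{Nom}$$

The solver is a Borel map that returns an optimal solution $x(z)$.

The coordinates of $z$ are independent and centered. Each is either standard Gaussian or has an arbitrary distribution on $[-1,1]$. We write $\mu$ for the law of $z$ and $\nu$ for the law of $x(z)$, the *historic distribution*. The law $\mu$ describes instances that share the instance features of the current one. Conditioning Gaussian costs on linear features, or independent costs on a subset of the costs, stays within this model. We assume that $z$ is observed and that $\mu$ can be sampled.

Given historic solutions $x^i$, weights $\tilde\lambda_i$ of either sign, solution features $\phi$ and a metric $d_{\mathcal X}$, the explainability value is $h(x)=\sum_i\tilde\lambda_i\,d_{\mathcal X}(\phi(x),\phi(x^i))$. For $\alpha\in(0,1)$, the weighted sum model of Aigner et al. (2024) is

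$$\min_{x\in\mathcal X}\ \alpha\,c(z)\cdot x+(1-\alpha)h(x). \tag{WS-Exp}$$

We allow any bounded Borel function $h$ on $\mathcal X$ and put $\operatorname{osc}h=\sup h-\inf h$.

A *policy* is a random solution $x^\circ$ that may depend on $z$ in any way. It is *$K$-precedented* if $\mathrm{KL}(\mathrm{law}(x^\circ)\,\|\,\nu)\le\ln K$, where KL denotes relative entropy. This holds if no set of solutions is used more than $K$ times as often as under $\nu$. In particular, it holds for every method that solves $K$ instances, each with law $\mu$, and returns one of the answers. The instances may be chosen adaptively and with full knowledge of $z$ and $h$.

Errors are measured by the *width*

$$w(x^\circ)=\sup\ \mathbb E\langle G,L^{\mathsf T}x^\circ\rangle,$$

where the supremum is over all couplings of $x^\circ$ with a standard Gaussian vector $G$. If $x^\circ$ takes values in a finite set $S$, then

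$$w(x^\circ)\le\sqrt{2\ln|S|}\,\max_{x\in S}|L^{\mathsf T}x|.\tag{1}$$

For Gaussian costs, $c(-G)\cdot x^\circ\ge\mathrm{OPT}(-G)$ gives $w(x^\circ)\le\mathbb E[\bar c\cdot x^\circ]-\mathbb E\,\mathrm{OPT}$. This is the loss from using the policy's solutions on an independent instance.

An *$\eta$-perturbation* $z'$ of $z$ changes the coordinates independently. With $\kappa=1-\eta$, a Gaussian coordinate becomes $\kappa z_j+\sqrt{1-\kappa^2}\,N_j$ for a fresh standard normal $N_j$. A bounded coordinate is kept with probability $\kappa$ and is redrawn otherwise. We write $P(z,\cdot)$ for the law of $z'$ given $z$, and $R$ for the law of $(z,z')$. The law $R$ is symmetric, and $\mathbb E[z'\mid z]=\kappa z$.

The *pool* consists of $x(z)$ and the solutions of $M$ independent $\eta$-perturbations of $z$.

**Example 1.** Consider weekly shift planning with independent assignment costs. A perturbation replaces a small random share of this week's costs by values from an independent past week. The function $h$ may reward resemblance to accepted plans, and penalize giving an unpopular shift to the same person again. If a set $A$ of plans contains the optimum in one week out of twenty, then every policy with law $\nu(\cdot\mid A)$ is 20-precedented.

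## 4 Model Discussion

We use convexity, the chain rule and data processing for relative entropy, together with the Donsker–Varadhan inequality

$$\mathbb E_\rho F\le \mathrm{KL}(\rho\|\rho_0)+\ln\mathbb E_{\rho_0}e^F. \tag{DV}$$

### 4.1 An Approximation Scheme

A good policy may use solutions that are optimal only for instances far from $z$. We show that it can be replaced by a policy that stays close to the perturbation law. The first lemma supplies the couplings.

**Lemma 2.** *Let $\mu_1,\mu_2$ have finite relative entropy with respect to $\mu$. They have a coupling $\pi$ with*
$$\mathrm{KL}(\pi\|R)\le\tfrac2\eta\big(\mathrm{KL}(\mu_1\|\mu)+\mathrm{KL}(\mu_2\|\mu)\big).$$

*Proof.* Put $r=\eta/2$, so that $(1-r)^2\ge\kappa$. Reverse hypercontractivity states that, for bounded $a$ and $b$,
$$\mathbb E_R\,e^{a(z)+b(z')}\ge(\mathbb E_\mu e^{ra})^{1/r}(\mathbb E_\mu e^{rb})^{1/r}.\tag{2}$$
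For a Gaussian coordinate this is due to Borell (1982). For a redrawn coordinate it is due to Mossel et al. (2013), uniformly over its distribution. It passes to products by induction on the coordinates.

The minimum of $\mathrm{KL}(\pi\|R)$ over couplings is a convex function of $(\mu_1,\mu_2)$. It is lower semicontinuous because KL has weakly compact sublevel sets. Its Legendre transform is $\ln\mathbb E_Re^{a+b}$. The minimum therefore equals
$$\sup_{a,b}\big[\mathbb E_{\mu_1}a+\mathbb E_{\mu_2}b-\ln\mathbb E_Re^{a+b}\big],$$
with $a,b$ bounded and continuous. Now apply (2), and then (DV) to $ra$ and $rb$. ∎

The second lemma finds a noise level at which a random solution is described accurately by a bounded amount of information. Let $Y$ be a bounded random vector, and let $w=\sup\mathbb E\langle G,Y\rangle$ over all couplings with a standard Gaussian $G$. For $G$ independent of $Y$, put
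$$u_t=tY+G,\qquad m(t)=\mathbb E\,|Y-\mathbb E[Y\mid u_t]|^2,$$
and let $I(t)$ be the mutual information of $Y$ and $u_t$. The function $m$ is continuous and nonincreasing, and $I'(t)=t\,m(t)$ (Guo et al., 2005).

**Lemma 3.** *For all $q,\theta>0$ there is $t\ge0$ such that $J(t)=q+I(t)$ satisfies*
$$J(t)\le q\,e^{2/\theta}\qquad\text{and}\qquad J(t)\,m(t)\le\theta^2w^2 .$$

*Proof.* If $w=0$, then $Y$ is constant and $t=0$ works. So let $w>0$. We first show that $\int_0^\infty m\le2w$. Define
$$\Psi(t)=\sup\ \mathbb E\big[\langle G,Y'\rangle-\tfrac t2|Y-Y'|^2\big],$$
where $Y'$ has the law of $Y$ and is coupled arbitrarily with the independent pair $(Y,G)$. Then $\Psi(0)=w$, and $Y'=Y$ shows $\Psi\ge0$.

The expectation equals $\mathbb E\langle u_t,Y'\rangle-t\,\mathbb E|Y|^2$. It is unchanged if $Y'$ is redrawn from its conditional law given $u_t$, independently of everything else. After this redrawing, $\mathbb E|Y-Y'|^2\ge m(t)$. Using the same $Y'$ at $s<t$ gives
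$$\Psi(s)\ge\Psi(t)+\tfrac12(t-s)\,m(t).$$
Summing over fine partitions proves $\int_0^\infty m\le2w$.

Suppose that $Jm>\theta^2w^2$ on $[0,T)$. On this interval, $t=J'/m\le JJ'/(\theta w)^2$. Integration gives $t\le J(t)/(\theta w)$, and hence $m=J'/t\ge\theta w\,J'/J$. Integrating again gives $J\le qe^{2/\theta}$ on $[0,T)$.

If $T=\infty$, then $m$ is bounded below by a positive constant, which contradicts its integrability. So there is a first $t$ with $Jm\le\theta^2w^2$, and it satisfies both claims. ∎

**Theorem 4.** *Let $0<\varepsilon\le1$, $K\ge2$ and $\eta=\varepsilon/12$. There is $C(\varepsilon)=\exp(O(\varepsilon^{-3/2}))$, depending only on $\varepsilon$, such that the following holds for $M\ge K^{C(\varepsilon)}$. For every $K$-precedented policy $x^\circ$ there is a random solution $x'$, defined jointly with $z$ and the pool, such that*

1. *$x'$ has the same law as $x^\circ$;*
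2. *$\mathbb E[c(z)\cdot x']\le\mathbb E[c(z)\cdot x^\circ]+\varepsilon\,w(x^\circ)$;*
3. *$x'$ belongs to the pool with probability at least $1-\varepsilon$.*

*Proof.* Put $q=\ln K$, $w=w(x^\circ)$ and $y(x)=-L^{\mathsf T}x$, so that $c(z)\cdot x=\bar c\cdot x-\langle z,y(x)\rangle$.

*Step 1: a new coupling.* Given $(z,x^\circ)$, draw $z^\circ$ from $\mu$ conditioned on $x(z^\circ)=x^\circ$. Then $\mathrm{KL}(\mathrm{law}(z^\circ)\|\mu)\le q$.

Apply Lemma 3 to $Y=y(x^\circ)$ with $\theta=\eta^{3/2}$. For the resulting $t$, write $J=J(t)$, $m=m(t)$ and $u=tY+G$, with $G$ independent of $(z,z^\circ)$. By data processing,
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(z\mid u)\|\mu)\le I(t),\qquad \mathbb E\,\mathrm{KL}(\mathrm{law}(z^\circ\mid u)\|\mu)\le I(t)+q .$$
Let $\pi_u$ be the coupling of these two conditional laws that minimizes $\mathrm{KL}(\cdot\|R)$. It is unique by strict convexity, and hence measurable in $u$. By Lemma 2,
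$$\mathbb E\,\mathrm{KL}(\pi_u\|R)\le\Lambda:=4J/\eta.\tag{3}$$

Draw $z'$ given $(z,u)$, conditionally independently of $z^\circ$, so that $(z,z')$ has law $\pi_u$ given $u$. Put $x'=x(z')$ and $Y'=y(x')$. The pairs $(z',u)$ and $(z^\circ,u)$ have the same law, which proves the first claim. With $\hat Y=\mathbb E[Y\mid u]$, it also gives
$$\mathbb E|Y'-\hat Y|^2=\mathbb E|Y-\hat Y|^2=m.$$

*Step 2: the cost.* Under $P(z,\cdot)$, the vector $z'-\kappa z$ is centered and subgaussian with variance proxy 1, by Hoeffding's lemma. Applying (DV) to linear functions shows that the mean of any law $Q$ lies within distance $\sqrt{2\,\mathrm{KL}(Q\|P(z,\cdot))}$ of $\kappa z$. By (3), the chain rule and the symmetry of $R$,
$$\mathbb E\big|\mathbb E[z'\mid z,u]-\kappa z\big|^2\le2\Lambda,\qquad \mathbb E\big|\mathbb E[z\mid z',u]-\kappa z'\big|^2\le2\Lambda .$$

Put $\Gamma=\mathbb E\langle z,Y-\hat Y\rangle$ and $\delta=\sqrt{2\Lambda m}$. Recall that $z'$ and $Y$ are conditionally independent given $(z,u)$, and that $Y'-\hat Y$ is a function of $(z',u)$. Cauchy–Schwarz therefore gives
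$$\mathbb E\langle z',Y-\hat Y\rangle\ge\kappa\Gamma-\delta,\qquad \mathbb E\langle z,Y'-\hat Y\rangle\ge\kappa\,\mathbb E\langle z',Y'-\hat Y\rangle-\delta .$$

The solution $x'$ is optimal for $z'$, so $c(z')\cdot x'\le c(z')\cdot x^\circ$. Since $\mathbb E[\bar c\cdot x']=\mathbb E[\bar c\cdot x^\circ]$, this yields $\mathbb E\langle z',Y'\rangle\ge\mathbb E\langle z',Y\rangle$. Combining the three inequalities,
$$\mathbb E[c(z)\cdot(x'-x^\circ)]=\Gamma-\mathbb E\langle z,Y'-\hat Y\rangle\le(1-\kappa^2)\Gamma+2\delta.\tag{4}$$

To bound $\Gamma$, we construct a standard Gaussian $G'$ with $\mathbb E[G'\mid z]=\sqrt{2/\pi}\,z$, using fresh randomness. For a Gaussian coordinate, scale $z_j$ and add independent noise. For a bounded coordinate, multiply $|N_j|$ by a random sign with mean $z_j$.

It follows that $\pm\mathbb E\langle z,Y''\rangle\le\sqrt{\pi/2}\,w$ for every $Y''$ with the law of $Y$. Apply this to $Y$, and to an independent redraw of $Y$ given $u$. The result is $\Gamma\le2\sqrt{\pi/2}\,w\le3w$.

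Lemma 3 gives $\delta=\sqrt{8Jm/\eta}\le\sqrt8\,\eta w$. Thus (4) is at most $(6+2\sqrt8)\eta w\le\varepsilon w$, which proves the second claim.

*Step 3: the pool.* Let $r(z,z')$ be the density of $\mathrm{law}(z,z')$ with respect to $R$. As $z$ has law $\mu$, this is also the density of $\mathrm{law}(z'\mid z)$ with respect to $P(z,\cdot)$. By (3) and convexity, $\mathbb E\ln r\le\Lambda$. Since $-r\ln r\le1$, we get $\mathbb E(\ln r)_+\le\Lambda+1$. With $a=2(\Lambda+1)/\varepsilon$, Markov's inequality gives $\Pr(r>e^a)\le\varepsilon/2$.

Let $\beta=\Pr(r\le e^a\mid z)$. Extend the $M$ perturbations to an infinite sequence, and accept each one with probability $e^{-a}r\,\mathbf 1\{r\le e^a\}$. Now realize $z'$ as follows:

- with probability $\beta$, take the first accepted perturbation;
- otherwise, draw from the law of $z'$ given $z$ and $r>e^a$.

The law of $(z,z')$ is unchanged, so the first two claims still hold. The probability that $z'$ is not among the first $M$ perturbations is at most
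$$\varepsilon/2+\mathbb E\big[\beta(1-\beta e^{-a})^M\big]\le\varepsilon/2+e^a/M.$$
Hence $M\ge2e^a/\varepsilon$ suffices. Finally, $\Lambda\le4e^{2/\theta}\ln K/\eta$ and $K\ge2$ give the stated form of $C(\varepsilon)$. ∎

**Corollary 5.** *For any $h$ and $\alpha$, let $\hat x$ minimize (WS-Exp) over the pool of Theorem 4. Then every $K$-precedented policy $x^\circ$ satisfies*
$$\mathbb E\big[\alpha\,c(z)\cdot\hat x+(1-\alpha)h(\hat x)\big]\le\mathbb E\big[\alpha\,c(z)\cdot x^\circ+(1-\alpha)h(x^\circ)\big]+\varepsilon\big(\alpha\,w(x^\circ)+(1-\alpha)\operatorname{osc}h\big).$$

*Proof.* If $x'$ is in the pool, compare $\hat x$ with $x'$. Otherwise compare it with $x(z)$, which costs no more than $x'$ and has $h(x(z))\le h(x')+\operatorname{osc}h$. Finally, $\mathbb Eh(x')=\mathbb Eh(x^\circ)$. ∎

Choosing from a pool is itself an $(M+1)$-precedented policy. So precedented policies and pools have the same power, up to the error $\varepsilon$ and a polynomial change in $K$.

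### 4.2 The Price of Explainability

We now ask how much an explanation costs. In this subsection $\mu=\gamma$ is the standard Gaussian law. Fix any vector $b\in\mathbb R^d$ and define
$$F(z)=\mathrm{OPT}(z)-\mathbb E\,\mathrm{OPT}-\langle b,z\rangle,\qquad \Delta^\pm(t)=\sup\{\pm\mathbb E_\rho F:\ \mathrm{KL}(\rho\|\gamma)\le t\}.$$
One may take $b=0$, or use the linear regression of the optimal value on $z$.

The quantities $\Delta^\pm$ depend only on the nominal problem. By (DV), a tail bound $\Pr(|F|>\lambda s)\le2e^{-\lambda}$ for all $\lambda>0$ implies $\Delta^\pm(t)=O((1+t)s)$. For $b=0$, Gaussian concentration gives $\Delta^\pm(t)\le\sigma\sqrt{2t}$, where $\sigma=\max_{x\in\mathcal X}|L^{\mathsf T}x|$.

The following procedure steers $z$ into a set $B\subseteq\mathbb R^d$ with $\gamma(B)=p>0$. Fix an integer $N\ge16$, and put
$$\tau_k=(1-k/N)^2,\quad v_k=\tau_{k-1}-\tau_k,\quad \delta_k=v_k/\tau_{k-1},\quad a_k^2=v_k(1-\delta_k),\quad b_k^2=v_k\delta_k .$$
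In this procedure $\eta$ denotes $\sum_{k=1}^N b_k^2$. Thus $\sum_ka_k^2=1-\eta$, and
$$\eta=\sum_{j=1}^N\frac{(2j-1)^2}{j^2N^2}\le\frac4N.$$

1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, conditioned on $\sum_ka_k\xi_k=\sqrt{1-\eta}\,z$. Set $X_0=0$.
2. For $k=1,\dots,N$, sample $Z_k\sim\mathcal N(X_{k-1},\tau_{k-1}\mathrm{Id})$ repeatedly until $Z_k\in B$. Then set $X_k=X_{k-1}+\delta_k(Z_k-X_{k-1})+a_k\xi_k$.
3. Return $z'=X_N$, which equals $Z_N$.

We define $V$ and $z''$ by
$$z'-V=\sqrt{1-\eta}\,z,\qquad z'+V=\sqrt{1+3\eta}\,z''.\tag{5}$$
Up to a slight rescaling, $z''$ is the reflection of $z$ in $z'$. The key point is that it is still a plausible instance.

**Lemma 6.** *Let $z\sim\gamma$ and $q=\ln(1/p)$. The procedure makes $N/p$ membership tests in expectation, and $z'$ has law $\gamma(\cdot\mid B)$. Moreover,*
$$\mathrm{KL}(\mathrm{law}(z'')\|\gamma)\le4q,\qquad \mathrm{KL}(\mathrm{law}(V/\sqrt\eta)\|\gamma)\le Nq .$$

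*Proof.* Since $z\sim\gamma$, the $\xi_k$ are unconditionally independent standard Gaussians. Step 2 draws the endpoint of a Brownian path conditioned to end in $B$, and then takes one exact Brownian bridge step toward it. Hence $(X_k)$ is Brownian motion at the times $1-\tau_k$, conditioned on ending in $B$. This gives the law of $z'$.

Let $p_k(x)=\Pr(x+\sqrt{\tau_k}\,G\in B)$. The law of $X_k$ has density $p_k/p$ with respect to the unconditioned law. So $\mathbb E[1/p_k(X_k)]=1/p$ for $k<N$, which gives the number of tests.

Put $I_k=\mathbb E\ln(p_k(X_k)/p)\ge0$, so that $I_N=q$, and set $I_k=q$ for $k>N$. Let $G_k=(Z_k-X_{k-1})/\sqrt{\tau_{k-1}}$. Then $X_k-X_{k-1}=a_k\xi_k+b_kG_k$ and $V=\sum_kb_kG_k$. For $s\in[0,\infty]$, define
$$D_k(s)=\mathbb E\,\mathrm{KL}\Big(\mathrm{law}\Big(\tfrac{\xi_k+\sqrt s\,G_k}{\sqrt{1+s}}\ \Big|\ X_{k-1}\Big)\ \Big\|\ \gamma\Big),$$
where the vector is $G_k$ for $s=\infty$. By data processing, $D_k$ is nondecreasing.

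For $k\le l\le N$, the bridge formula shows that the standardized increment from $X_{k-1}$ to $X_l$ has this conditional law with $s=\tau_{k-1}/\tau_l-1$. Its density with respect to the unconditioned increment is $p_l(X_l)/p_{k-1}(X_{k-1})$. Therefore
$$D_k(\tau_{k-1}/\tau_l-1)=I_l-I_{k-1}.\tag{6}$$

Let $s_k=b_k^2/a_k^2=\tau_{k-1}/\tau_k-1$. The sequence $1/\tau_k$ is convex, so $4s_k\le\tau_{k-1}/\tau_{k+3}-1$ whenever $k+3<N$. By (6), using $l=N$ for the remaining indices,
$$D_k(4s_k)\le I_{k+3}-I_{k-1}\qquad\text{for all }k.$$
The right sides telescope to at most $4q$.

Now consider $\zeta_k=(a_k\xi_k+2b_kG_k)/(a_k^2+4b_k^2)^{1/2}$. Given the entire past of the procedure, the law of $\zeta_k$ depends only on $X_{k-1}$. By the chain rule and convexity, the joint law of $(\zeta_k)$ has relative entropy at most $\sum_kD_k(4s_k)\le4q$ with respect to independent standard Gaussians. The vector $z''$ is a linear combination of the $\zeta_k$ whose squared coefficients sum to one. Data processing gives the first bound.

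The same argument applied to $(G_k)$, with $D_k(\infty)\le q$, gives the second bound. ∎

**Theorem 7.** *Let $A\subseteq\mathcal X$ be given by a membership test, with $\nu(A)=p>0$ and $q=\ln(1/p)$. For $0<\varepsilon\le1$, a solution $x'\in A$ with law $\nu(\cdot\mid A)$ can be found with $\lceil16/\varepsilon\rceil/p$ expected solver calls, such that*
$$\mathbb E[c(z)\cdot x'-\mathrm{OPT}(z)]\le(2+\varepsilon)\Delta^+(q)+(1+\varepsilon)\Delta^-(4q)+\varepsilon W_A .$$
*Here $W_A=\mathbb E[\bar c\cdot x']-\mathbb E\,\mathrm{OPT}$ is the loss from copying an independent historic solution that lies in $A$.*

*Proof.* Run the procedure with $B=\{\zeta:x(\zeta)\in A\}$ and $N=\lceil16/\varepsilon\rceil$, and return $x'=x(z')$. By (5), $z=a'z'-a''z''$ with
$$a'=\frac2{\sqrt{1-\eta}},\qquad a''=\sqrt{\frac{1+3\eta}{1-\eta}} .$$
Put $e=1-a'+a''$. We have $\eta\le\varepsilon/4$ and $2\le\sqrt{1-\eta}+\sqrt{1+3\eta}\le2+\eta$. Hence $a'\le2+\varepsilon$, $a''\le1+\varepsilon$ and $0\le e\le\varepsilon$.

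The function $\ell(\zeta)=c(\zeta)\cdot x'-\mathbb E\,\mathrm{OPT}-\langle b,\zeta\rangle$ is affine. It satisfies $\ell\ge F$ everywhere and $\ell(z')=F(z')$. Thus
$$\ell(z)=a'\ell(z')-a''\ell(z'')+e\,\ell(0)\le a'F(z')-a''F(z'')+e\,\ell(0).\tag{7}$$
The expectation of $\ell(z)$ is the quantity to be bounded, and $\mathbb E\,\ell(0)=W_A\ge0$. The law of $z'$ has relative entropy $q$, and that of $z''$ has at most $4q$ by Lemma 6. ∎

Taking $A=\{x:h(x)\le\tau\}$ bounds the Pareto front at every level $\tau$ that historic solutions reach with positive probability. For a single precedent the bound simplifies.

**Corollary 8.** *Let $\phi$ take at most $K$ values, and let $H\le\ln K$ be its entropy under $\nu$. Let $x^1\sim\nu$ be a precedent independent of $z$, and let $W=\mathbb E[c(z)\cdot x^1-\mathrm{OPT}(z)]$. With at most $\lceil16/\varepsilon\rceil K$ expected solver calls, one finds $x'$ with $\phi(x')=\phi(x^1)$ and*
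$$\mathbb E[c(z)\cdot x'-\mathrm{OPT}(z)]\le(1+\varepsilon)\Delta^-(4H)+\varepsilon W .$$
*In particular, the cheapest solution with the precedent's features has expected extra cost at most $\Delta^-(4H)$.*

*Proof.* Take $A=\phi^{-1}(\phi(x^1))$ and average over $x^1$. Then $\mathbb E[1/p]\le K$ and $\mathbb E q=H$. The averaged law of $z'$ is $\gamma$, so the first term of (7) has mean zero and the last has mean $eW$. By convexity, the averaged law of $z''$ has relative entropy at most $4H$. For the last claim, let $\varepsilon\to0$. ∎

The bound cannot be improved in general, even when it is far below $\sigma\sqrt{2H}$.

**Theorem 9.** *Consider $n$ parallel $s$-$t$ edges with independent normal costs of equal mean and variance one. Split them into $K$ equal groups, where $2\le K\le\sqrt n$, and let $\phi$ be the group of the chosen edge. With $b=0$, both the price of matching a random precedent and $\Delta^-(4H)$ are $\Theta(\ln K/\sqrt{\ln n})$.*

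*Proof.* Here $H=\ln K$. Let $M_j$ be the maximum of $j$ independent standard normal variables, and let $\Phi$ be the normal distribution function. The price is $\mathbb EM_n-\mathbb EM_{n/K}$.

With $\psi=-\ln(-\ln\Phi)$, the law of $\psi(M_j)-\ln j$ does not depend on $j$. So we can couple the maxima such that $\psi(M_n)=\psi(M_{n/K})+\ln K$. For $u\ge0$,
$$\psi'(u)\le\frac{\Phi'(u)}{\Phi(u)(1-\Phi(u))}\le2(u+1).$$
With probability at least $1/2$, we have $0\le M_{n/K}\le M_n\le\sqrt{2\ln n}+2$. The price is therefore $\Omega(\ln K/\sqrt{\ln n})$.

For the upper bound, define $\beta=\Theta(\sqrt{\ln n})$ by $n(1-\Phi(\beta))=1$. Then $\Pr(M_n>\beta+u)\le e^{-\beta u}$ for $u\ge0$. Applying (DV) to $\beta(M_n-\beta)_+/2$ gives $\mathbb E_\rho M_n\le\beta+2(t+\ln2)/\beta$ whenever $\mathrm{KL}(\rho\|\gamma)\le t$. The standard estimate $\mathbb EM_n\ge\beta-O(1/\beta)$ now yields $\Delta^-(t)=O((1+t)/\sqrt{\ln n})$. Corollary 8 places the price below $\Delta^-(4H)$, which completes the proof. ∎

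## 5 Explainable Shortest Paths

Consider a directed graph, possibly with cycles, whose out-degrees are at most $k\ge2$. The edge weights are independent and lie in $[1,2]$, so the nominal solver is Dijkstra's algorithm.

Let $D\ge1$ be the smallest number of edges on an $s$-$t$ path. Then $\mathrm{OPT}\ge D$, and every optimal path has at most $2D$ edges. Let $S$ be the set of $s$-$t$ paths with at most $2D$ edges. It has at most $k^{2D}$ members.

### 5.1 Arbitrary Weight Distributions

**Corollary 10.** *For $0<\varepsilon\le1$ and $K\ge2$, a pool from $K^{C(\varepsilon,k)}$ runs of Dijkstra's algorithm satisfies Corollary 5 with the error term*
$$\varepsilon\big(\alpha\,\mathbb E\,\mathrm{OPT}+(1-\alpha)\operatorname{osc}h\big).$$
*The exponent does not depend on the size of the graph or on the weight distributions.*

*Proof.* Take $L=\mathrm{Id}$. A precedented policy uses only paths in $S$, so (1) gives $w(x^\circ)\le3D\sqrt{\ln k}$. Apply Corollary 5 with $\varepsilon/(3\sqrt{\ln k})$ in place of $\varepsilon$. ∎

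### 5.2 Uniform Weights

For uniform weights, write $c_e=1+\Phi(z_e)$ with $z\sim\gamma$. Define $\Delta^-$ as before, with $b=0$.

**Theorem 11.** *Let $\phi$, $K$, $H$ and $x^1$ be as in Corollary 8, and let $0<\varepsilon\le1$. A path with exactly the features of $x^1$ can be found with $O(K\ln k/\varepsilon)$ expected runs of Dijkstra's algorithm. Its expected extra cost is at most*
$$\Delta^-(4H)+4H+\varepsilon D\ \le\ \Big(1.6\sqrt{H/D}+4H/D+\varepsilon\Big)\,\mathbb E\,\mathrm{OPT}.$$

*Proof.* Run the procedure as in Corollary 8, with $N=\lceil16(1+\ln k)/\varepsilon\rceil$. Let $\ell(\zeta)=\sum_{e\in x'}(1+\Phi(\zeta_e))$.

We have $|\Phi''|\le1/4$ and $|\Phi(\lambda u)-\Phi(u)|\le|\ln\lambda|/4$ for $\lambda>0$. The first inequality controls the second difference of $\ell$ at $z'$ in direction $V$. The second controls the rescalings in (5). Together they give
$$\ell(z)\le2\,\mathrm{OPT}(z')-\mathrm{OPT}(z'')+\tfrac14\sum_{e\in x'}V_e^2+2D\eta .$$

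For standard Gaussian $G$, we have $\mathbb E\exp(\max_{x\in S}\sum_{e\in x}G_e^2/4)\le k^{2D}2^D$. By Lemma 6 and (DV), averaged over $x^1$,
$$\tfrac14\,\mathbb E\sum_{e\in x'}V_e^2\le\eta\,(NH+2D\ln k+D).$$
As before, $\mathbb E\,\mathrm{OPT}(z')=\mathbb E\,\mathrm{OPT}$ and $\mathbb E\,\mathrm{OPT}(z'')\ge\mathbb E\,\mathrm{OPT}-\Delta^-(4H)$. Since $\eta N\le4$ and $\eta(3+2\ln k)\le\varepsilon$, the first bound follows.

Finally, $\mathrm{OPT}$ is $0.4\sqrt{2D}$-Lipschitz in $z$. Gaussian concentration gives $\Delta^-(t)\le0.8\sqrt{Dt}$, and $\mathbb E\,\mathrm{OPT}\ge D$. ∎

Suppose the features record which of $r$ important edges are used, such as the bridges in the experiments of Aigner et al. (2024). Then $H\le r\ln2$, and for $r\le D$ the relative price is $O(\sqrt{r/D})$ in every network. It vanishes for long routes.

On the square lattice, Damron et al. (2014) prove that the optimal value has exponential tails at scale $\sqrt{D/\ln D}$. For fixed $r$, the relative price there is $O(1/\sqrt{D\ln D})$. Any stronger tail bound for the nominal problem improves the price bound in the same way.

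## 6 Conclusions and Outlook

Under random costs, a nominal solver is enough to obtain explanations by precedent. A pool of size independent of the problem is nearly optimal among precedented policies, for every explainability measure. For Gaussian costs, the price of an explanation is bounded by the fluctuation of the optimal value. This gives a general reason for small observed prices.

These results have limits. They hold in expectation over instances and count calls in a real-number model, so they do not conflict with the worst-case hardness of (WS-Exp). Corollary 5 makes no claim against policies that are not precedented. The exponent $C(\varepsilon)$ is far too large for practical use, whereas the call count of Theorem 7 is modest. When every edge is a feature, $K$ can be exponential, and only quantiles of $h$ are reached efficiently.

We leave three questions open. Can $C(\varepsilon)$ be made polynomial in $1/\varepsilon$? Is $\Delta^-(4H)$ in Corollary 8 replaceable by $O(1+H)$ standard deviations of the optimal value, without a tail assumption? And does Theorem 4 extend to all log-concave cost distributions?
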